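# Shared Optimal State Distributions Force Homomorphous Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

State regularized policy optimization transfers an optimal state distribution from one environment to another. Its theory assumes that the environments are homomorphous, meaning that they allow the same one-step transitions. We ask whether this assumption is necessary if the transfer is to be valid for every reward. A state distribution records no actions, no order of visits and no individual starting states, so one might expect a much weaker condition to suffice. We prove that none does for reversible deterministic control systems with any fixed full-support initial distribution. The result needs no controllability and is stable. In dimension $n$, if optimal state distributions agree within $\varepsilon$ in total variation, then reachable sets agree within $O(\varepsilon^{1/n})$, and this exponent is optimal. For finite communicating deterministic MDPs we classify all pairs with shared optimal state distributions, and in the aperiodic case these are exactly the homomorphous pairs. The converse fails for stochastic dynamics, and with a single starting state the question is coNP-complete.

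## 1 Introduction

Reinforcement Learning (RL) agents often learn from data collected under several dynamics. Xue et al. [1] observed that optimal policies in such environments may act differently and still visit similar states. Their SRPO algorithm therefore regularizes a new policy toward the optimal state distribution of other environments. To justify it, they introduce *homomorphous* MDPs, which have the same one-step reachability. They prove that close homomorphous MDPs with a large action gap have equal optimal state distributions.

Homomorphy is restrictive. Xue et al. name it as a limitation, and later work [2] obtains performance bounds under a weaker condition. This suggests a converse question, which to our knowledge has not been studied: *if two environments share an optimal state distribution for every reward, must they be homomorphous?*

The answer is easy when optimal values are known at every state, because the Bellman equation can then be inverted. SRPO compares only distributions that are averaged over one initial distribution, and this averaging can erase the dynamics completely. For example, all uncontrolled systems that preserve the initial distribution look the same.

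We show that one scalar actuator, however weak, prevents this erasure in reversible systems. Any difference in reachability is exposed by an explicit reward, and we determine the sharp order of the discrepancy it causes (Thm. 4.2 and Prop. 4.3). A separate, combinatorial argument gives a complete classification for finite communicating deterministic MDPs (Thm. 4.4). We then examine what happens when the assumptions are removed (Sec. 5).

## 2 Background

### 2.1 Preliminaries

The state space $\mathcal S$ is a complete separable metric space, possibly finite. We write $|s-s'|$ for its distance and $\mathbb B(z,t)$ for a closed ball. For compact sets, $e(X,Y)=\max_{x\in X}\operatorname{dist}(x,Y)$, and $d_H(X,Y)=\max\{e(X,Y),e(Y,X)\}$ is the Hausdorff distance.

Two MDPs under comparison have the same $\mathcal S$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Outside Sec. 5, $\rho$ has full support and the dynamics $T:\mathcal S\times\mathcal A\to\mathcal S$ is deterministic and continuous, with $\mathcal A$ a compact metric space. The *reachable set* of $s$ is $N(s)=T(s,\mathcal A)$. Primes refer to a second dynamics $T'$. Following [1], $T$ and $T'$ are *homomorphous* if $N=N'$.

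A reward is a bounded continuous function $r$ of the state. Put $MV(s)=\max_{u\in N(s)}V(u)$. The optimal value function is the unique bounded continuous solution of
$$V=r+\gamma MV,$$
and it is monotone in $r$. The optimal return is $\eta_T(r)=\langle\rho,V\rangle$.

A policy, possibly history dependent, has state distribution $d=(1-\gamma)\sum_t\gamma^t\Pr(s_t\in\cdot)$. Optimal policies exist, and an *optimal state distribution* is the state distribution of one of them. It satisfies $\langle d,r\rangle=(1-\gamma)\eta_T(r)$.

We call $T$ and $T'$ **interchangeable** if they have a common optimal state distribution for every reward. Homomorphous deterministic dynamics have the same trajectories, so they are interchangeable. Our subject is the reverse implication. Using only state rewards makes that implication stronger.

### 2.2 Related Work

**State distributions under dynamics shift.** State matching is used for imitation [3], inverse RL [4] and policy regularization [1, 2] across dynamics. The guarantees in this line, like the simulation lemma [5], pass from similar dynamics to similar returns. We prove a bound in the opposite direction.

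**Recovering dynamics.** The closest result is due to Turner [6, Thm. F.115], who reconstructs a finite deterministic MDP from the visit distributions available from *each* starting state. Richens et al. [7] extract a model from goal-conditioned policies. Letcher et al. [8] recover the dynamics, including continuous dynamics, from Q-values at all state-action pairs. Batra [9] characterizes the finite kernels that have the same optimal actions at every state for every reward. All these works observe each state separately. Our proofs use one number per reward, the optimal return from one fixed initial distribution. We need no correspondence between the action spaces.

**Occupancy polytopes.** In a finite deterministic MDP, the state distributions are the PageRank vectors obtainable by reweighting the edges of the reachability graph. Optimization over such vectors and their attainability are studied in [10, 11]. Thm. 4.4 determines when two strongly connected graphs have the same set of them.

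## 3 Exposing a Dynamics Shift with a Reward

### 3.1 Motivating Example

Let $\rho$ be uniform on the circle and let $y$ rotate by an angle $\omega$ at each step. The state distribution is uniform for every $\omega$. Now attach an independent controlled coordinate on a second circle:
$$T_\omega((y,v),a)=(y+\omega,\ v+a/8),\qquad a\in[-1,1].$$
With $\rho$ uniform on the torus, $y$ is still uniform under every policy, and the agent still cannot influence it. Nevertheless, Thm. 4.2 shows that no two different rotations are interchangeable.

### 3.2 Traps and Bait

Suppose $N(s_0)\ne N'(s_0)$. Put a penalty on a thin neighbourhood of $N(s_0)$. Under $T$, the state $s_0$ becomes a *trap*, since every action taken there incurs the penalty. Now add a small bonus near $s_0$, which we call the *bait*. An agent under $T$ has no reason to change its behaviour.

There are two possibilities under $T'$. If the penalty creates no trap, the optimal returns already differ. If it creates one, we show that this trap lies away from $s_0$, so the agent gains by taking the bait. In both cases some reward separates the optimal returns. The main difficulties are that a trap can spread to its predecessors, and that $s_0$ may itself lie in the penalized region.

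## 4 Theoretical Analysis

We first treat continuous control and then finite MDPs. Proofs are in Appendix A.

**Definition 4.1 (reversible dynamics).** Let $L\ge1$. The dynamics $T$ is *$L$-reversible* if $\mathcal A=[-1,1]^m$ for some $m\ge1$, every $T(s,\cdot)$ is $L$-bi-Lipschitz, and every $T(\cdot,a)$ is an $L$-bi-Lipschitz bijection of $\mathcal S$.

Bounded actions and the inverse Lipschitz property in $a$ are also assumed in [1]. The definition covers the example of Sec. 3.1. It also covers the discretized pendulum $v'=v+\tau(g\sin\theta+a)$, $\theta'=\theta+\tau v'$ on the cylinder.

**Theorem 4.2.** *There is $c=c(L,\gamma)\in(0,1)$ with the following property. Let $T,T'$ be $L$-reversible, let $s_0\in\mathcal S$, and let $0<\delta\le\min\{1,d_H(N(s_0),N'(s_0))\}$. Then there are a state $z$ and a 1-Lipschitz reward $r$ with $\|r\|_\infty\le\delta$ such that*
$$|\eta_T(r)-\eta_{T'}(r)|\ge c\,\delta\,\rho(\mathbb B(z,c\delta)),\qquad D_{\rm TV}(d,d')\ge c\,\rho(\mathbb B(z,c\delta))$$
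*for all $r$-optimal state distributions $d$ of $T$ and $d'$ of $T'$. In particular, $T$ and $T'$ are interchangeable if and only if they are homomorphous.*

Suppose that $\rho(\mathbb B(z,t))\ge\mu t^n$ for all $z$ and all $t\le1$, and put $\bar\delta=\min\{1,\sup_sd_H(N(s),N'(s))\}$. With $C=C(L,\gamma,\mu,n)$, the theorem gives two stability bounds.

- If every 1-Lipschitz reward has optimal state distributions with $D_{\rm TV}(d,d')\le\varepsilon$, then $\bar\delta\le C\varepsilon^{1/n}$.
- If only the optimal returns of these rewards agree within $\varepsilon$, then $\bar\delta\le C\varepsilon^{1/(n+1)}$.

By Pinsker's inequality, closeness $\varepsilon_s$ in the KL divergence used by SRPO gives $\bar\delta\le C\varepsilon_s^{1/(2n)}$. The exponents $1/n$ and $1/(n+1)$ cannot be improved.

**Proposition 4.3.** *Let $\rho$ be uniform on $(\mathbb R/\mathbb Z)^n$ and let $0<\delta\le1/32$. There are 8-reversible $T,T'$ with $\bar\delta=\delta$ such that every reward has optimal state distributions with $D_{\rm TV}(d,d')\le(4\delta)^n$. Moreover, every 1-Lipschitz reward satisfies $|\eta_T(r)-\eta_{T'}(r)|\le4^n\delta^{n+1}/(1-\gamma)^2$.*

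In a finite MDP, reachable sets may be singletons, may coincide, or may contain one another, so traps cannot be localized. We assume instead that the MDP is *communicating*, meaning that the graph with edges $s\to u$ for $u\in N(s)$ is strongly connected.

If this graph has period $p$, the states split into $p$ *cyclic classes*. Every edge leads from a class $C$ to the next class $\sigma(C)$. The mass $d(C)$ of a class does not depend on the policy, because the equations
$$d(\sigma(C))=(1-\gamma)\rho(\sigma(C))+\gamma d(C)\tag{1}$$
have a unique solution.

**Theorem 4.4.** *Two finite communicating deterministic MDPs are interchangeable if and only if the following conditions hold.*

1. *They have the same partition into cyclic classes.*
2. *On each class, either $N=N'$, or each of $N$ and $N'$ is constant.*
3. *Each class has the same mass in both MDPs.*

*In particular, if one of them is aperiodic, they are interchangeable if and only if they are homomorphous.*

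The only way to hide a shift is thus to reorder the phases of a periodic clock, at steps where the current state has no influence on the next. For generic $\rho$ there is a simpler route to homomorphy, since distinct successor maps then have distinct state distributions. Thm. 4.4 covers every $\gamma$ and every full-support $\rho$. This includes the uniform distribution, under which all permutations of the states have the same state distribution.

## 5 Ablations of the Assumptions

Sec. 3.1 shows that Thm. 4.2 needs $m\ge1$. We now remove three other assumptions.

**Determinism.** For stochastic dynamics, homomorphy means that the same transitions have positive probability under some action [1]. Random frame skipping destroys this property and preserves all state distributions.

**Proposition 5.1.** *Let $T$ be a finite MDP in which every state has a predecessor, and let $\rho$ have full support. Then $T$ is interchangeable with a finite stochastic MDP in which every state can be reached from every state in one step.*

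**Full support.** With one starting state, no efficiently checkable characterization exists unless P = NP.

**Theorem 5.2.** *Fix a rational $\gamma\in(0,1)$. When $\rho$ is a point mass, deciding whether two finite deterministic MDPs are interchangeable is coNP-complete. This holds even for communicating aperiodic MDPs that differ in one edge.*

**Communication.** Let $\rho$ be uniform on $\{1,2\}$, and put
$$N(1)=\{1,2\},\quad N(2)=\{1\},\qquad N'(1)=\{1\},\quad N'(2)=\{1,2\}.$$
In both MDPs, $d(2)$ ranges over $[(1-\gamma)/2,\,1/2]$, so they are interchangeable. The first is communicating and aperiodic. Thm. 4.4 therefore needs both MDPs to be communicating.

## 6 Conclusion and Discussion

Homomorphy was introduced as a sufficient condition for transferring optimal state distributions. We have shown that it is also necessary for transfer across all rewards, in reversible control and in finite communicating aperiodic deterministic MDPs. For instance, two pendulums with different gravities and bounded torque are not homomorphous. Their optimal state distributions may be similar for a balancing task, but they must differ for some other task.

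**Limitations and future work.** Our results concern all rewards at once and do not rule out transfer for a particular one. The constant $c(L,\gamma)$ given by the proof deteriorates rapidly as $\gamma\to1$, and we have not determined its true dependence on the horizon. Classifying interchangeable stochastic MDPs remains open.

## References

[1] Z. Xue, Q. Cai, S. Liu, D. Zheng, P. Jiang, K. Gai, B. An. State regularized policy optimization on data with dynamics shift. NeurIPS, 2023.

[2] Z. Xue, L. Feng, J. Xu, K. Kang, X. Wen, B. An, S. Yan. Policy regularization on globally accessible states in cross-dynamics reinforcement learning. ICML, 2025.

[3] T. Gangwani, J. Peng. State-only imitation with transition dynamics mismatch. ICLR, 2020.

[4] L. Viano, Y.-T. Huang, P. Kamalaruban, A. Weller, V. Cevher. Robust inverse reinforcement learning under transition dynamics mismatch. arXiv:2007.01174.

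[5] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.

[6] A. M. Turner. On avoiding power-seeking by artificial intelligence. arXiv:2206.11831.

[7] J. Richens et al. General agents need world models. ICML, 2025.

[8] A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, O. Richardson. Inverting the Bellman equation: from Q-values to world models. arXiv:2606.21173.

[9] N. Batra. From optimal actions to world models: identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

[10] O. Fercoq, M. Akian, M. Bouhtou, S. Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. arXiv:1011.2348.

[11] G. Contreras-Aso, R. Criado, M. Romance. Can the PageRank centrality be manipulated to obtain any desired ranking? arXiv:2211.12929.

[12] M. L. Puterman. Markov Decision Processes. Wiley, 1994.

## A Additional Derivations and Proofs

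### A.1 Reachable Sets and Traps

Put $K=3L^3$ and $\kappa=\gamma/(20K)$. Choose an integer $q\ge1$ with $\gamma^q\le\kappa(1-\gamma)$, and put $Q=(4K)^q$.

**Lemma A.1.** *If $T$ is $L$-reversible, then every state has a predecessor, and every $N(s)$ is compact and connected with diameter at least $1/K$. Moreover,*
$$d_H(N(s),N(z))\le K|s-z|,\qquad |s-z|\le K\,e(N(s),N(z)).\tag{2}$$

*Proof.* Only the last inequality is not immediate. Let $t=e(N(s),N(z))$ and
$$Y(a)=\{b\in\mathcal A:|T(s,a)-T(z,b)|\le t\}.$$
These sets are nonempty, have diameter at most $2Lt$, and form a correspondence with closed graph. The same holds for their convex hulls. Kakutani's fixed point theorem gives $a\in\operatorname{conv}Y(a)$.

For $b\in Y(a)$ we then have $|a-b|\le2Lt$, so $|T(s,a)-T(z,a)|\le(1+2L^2)t$. Hence $|s-z|\le L(1+2L^2)t\le Kt$. ∎

The next lemma limits the spread of a trap.

**Lemma A.2.** *Let $T$ be $L$-reversible, let $0<t<1/(2KQ)$, and let $X$ be compact with $d_H(N(z),X)\le t$. Put $h=(t-\operatorname{dist}(\cdot,X))^+$. Let $V$ be the optimal value of the reward $-h$, and put $k=-MV$, so that $V=-h-\gamma k$. Then:*

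- *(a) $k(s)\ge\max\{0,\ t-e(N(s),X)\}$ for all $s$;*
- *(b) $k(s)\le\kappa t$ whenever $|s-z|>Qt$;*
- *(c) $k(s)\le(1+\kappa)t$ for all $s$.*

*Proof.* We have $0\le k\le t/(1-\gamma)$ and $k(s)=\min_{N(s)}(h+\gamma k)$, which gives (a).

Let $R_j=(4K)^jt$. We show by induction on $j\le q$ that $|s-z|>R_j$ implies $k(s)\le\gamma^jt/(1-\gamma)$. The case $j=0$ is clear. For $j\ge1$, it suffices to find $u\in N(s)$ with $\operatorname{dist}(u,X)>t$ and $|u-z|>R_{j-1}$.

Suppose there is no such $u$. Then $N(s)$ is covered by the closed sets $\{\operatorname{dist}(\cdot,X)\le t\}$ and $\mathbb B(z,R_{j-1})$. Its diameter is too large for it to lie in the ball. By connectedness, either $N(s)$ misses the ball or the two closed sets intersect. In both cases $e(N(s),X)\le t+2R_{j-1}$, and hence $e(N(s),N(z))\le4R_{j-1}$. Then (2) gives $|s-z|\le R_j$, a contradiction.

Taking $j=q$ proves (b). Every $N(s)$ contains a point outside $\mathbb B(z,Qt)$, and moving there proves (c). ∎

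### A.2 Proof of Theorem 4.2

Define
$$t_1=\frac{\delta}{8KQ},\qquad t_2=\frac{\kappa t_1}{2KQ},\qquad \xi=\frac{\kappa t_2}{7K^2}.$$
Suppose, for contradiction, that every state $z$ and every 2-Lipschitz reward with $\|r\|_\infty\le2\delta$ satisfy
$$|\eta_T(r)-\eta_{T'}(r)|<\tfrac12\gamma\xi\,\rho(\mathbb B(z,\xi/K)).\tag{3}$$

**Step 1: matching reachable sets.** We claim that every $s$ admits an $s'$ with $e(N'(s'),N(s))\le2\xi$. Otherwise take the reward $-h$ with $h=(2\xi-\operatorname{dist}(\cdot,N(s)))^+$. Every $N'(s')$ contains a zero of $h$, so the optimal value under $T'$ is $-h$. Under $T$, Lemma A.2(a) gives $k\ge0$ everywhere and $k\ge\xi$ on $\mathbb B(s,\xi/K)$. This contradicts (3). The claim also holds with $T$ and $T'$ exchanged.

Let $X=N(s_0)$. Choose $s_1,s_2$ with $e(N'(s_1),X)\le2\xi$ and $e(N(s_2),N'(s_1))\le2\xi$. By (2), $|s_2-s_0|\le4K\xi$, so $e(X,N(s_2))\le4K^2\xi$. Therefore
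$$d_H(N'(s_1),X)\le6K^2\xi.\tag{4}$$
It follows that $\delta\le6K^2\xi+K|s_0-s_1|$. Since $6K^2\xi\le\delta/2$,
$$|s_0-s_1|\ge\delta/(2K)=4Qt_1.\tag{5}$$

**Step 2: choosing the trap and the bait.** We distinguish two cases.

- In the *near case*, $\operatorname{dist}(s_0,X)\le\kappa t_1$, and we set $t=t_1$.
- In the *far case*, $\operatorname{dist}(s_0,X)>\kappa t_1$, and we set $t=t_2$. Thus $\operatorname{dist}(s_0,X)>2KQt$.

In both cases $7K^2\xi\le\kappa t$. Put
$$h=(t-\operatorname{dist}(\cdot,X))^+,\qquad \varphi=(5\kappa t-|\cdot-s_0|)^+.$$
Let $V=-h-\gamma k$ and $W=-h-\gamma k'$ be the optimal values of $-h$ under $T$ and $T'$. Lemma A.2 applies to $T$ with centre $s_0$ and, by (4), to $T'$ with centre $s_1$. By (5),
$$k'\le\kappa t\quad\text{on }\mathbb B(s_0,t).\tag{6}$$

**Step 3: the bait is refused under $T$.** Let $u\in N(s)$ with $\varphi(u)>0$, so that $|u-s_0|<5\kappa t$. Lemma A.2(a) gives $k(u)\ge t-5K\kappa t$. Hence
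$$\gamma k(u)-\varphi(u)\ge\gamma t-10K\kappa t\ge10\kappa t.$$
In the near case, $h(u)\ge t-6\kappa t$ and $k(s)\le(1+\kappa)t$. In the far case, $K|s-s_0|\ge\operatorname{dist}(u,X)>KQt$, so $k(s)\le\kappa t$. In both cases
$$(V+\varphi)(u)\le-k(s)=MV(s).$$
Thus $M(V+\varphi)=MV$, and $V+\varphi$ solves the Bellman equation for $\varphi-h$. Consequently,
$$\eta_T(\varphi-h)-\eta_T(-h)=\langle\rho,\varphi\rangle.\tag{7}$$

**Step 4: the bait is taken under $T'$.** We find a state $z$ such that
$$M'(W+\varphi)\ge M'W+\xi\quad\text{on }\mathbb B(z,\xi/K).\tag{8}$$

In the near case take $z=s_1$. For $s$ in the ball, (2) and (4) give $d_H(N'(s),X)\le\kappa t$. Thus $M'W(s)\le-t+\kappa t$ by Lemma A.2(a). Also, some $u\in N'(s)$ lies within $2\kappa t$ of $s_0$. By (6), $(W+\varphi)(u)\ge-t-\kappa t+3\kappa t$, which gives (8).

In the far case take $z$ with $s_0\in N'(z)$. For $s$ in the ball, some $u\in N'(s)$ lies within $\xi\le\kappa t$ of $s_0$. Here $h(u)=0$, so $(W+\varphi)(u)\ge-\kappa t+4\kappa t$ by (6). Since $M'W\le0$, (8) follows.

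Let $\widetilde W$ be the optimal value of $\varphi-h$ under $T'$. Monotonicity gives $\widetilde W\ge W$, and the Bellman equation then gives $\widetilde W\ge W+\varphi$. Applying it once more,
$$\widetilde W\ge W+\varphi+\gamma\big(M'(W+\varphi)-M'W\big).$$
The last term is nonnegative everywhere, so (8) yields
$$\eta_{T'}(\varphi-h)-\eta_{T'}(-h)\ge\langle\rho,\varphi\rangle+\gamma\xi\,\rho(\mathbb B(z,\xi/K)).$$
Together with (7), this contradicts (3) for $-h$ or for $\varphi-h$.

Thus some reward and state violate (3). Let $r$ be half of that reward. Its optimal state distributions satisfy
$$(1-\gamma)|\eta_T(r)-\eta_{T'}(r)|=|\langle d-d',r\rangle|\le2\delta D_{\rm TV}(d,d').$$
Both bounds follow with $c=(\xi/\delta)\min\{1/K,\ \gamma(1-\gamma)/8\}$, which depends only on $L$ and $\gamma$. ∎

### A.3 Proof of Proposition 4.3

Write $s=(y,v)$, where $v$ is the last coordinate. Put $b=(a+1)/2$ and $\psi(s)=(\delta-|s|/2)^+$, where $|s|$ is the distance to the origin. Define
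$$T(s,a)=(y,\ v+b/4),\qquad T'(s,a)=(y,\ v+b/4-(1-b)\psi(s)).$$
Since $\psi$ is $\frac12$-Lipschitz, both are 8-reversible. Their reachable sets are the arcs $[v,v+\frac14]$ and $[v-\psi(s),v+\frac14]$, so $\bar\delta=\delta$. Every backward move of $T'$ starts and ends in $\Omega=(-2\delta,2\delta)^n$.

Fix a reward, with optimal values $V$ under $T$ and $W$ under $T'$. Call $(y,v)$ *good* if it lies outside $\Omega$, or if $W(y,v)\ge W(y,w)$ for all $w\in(-2\delta,v]$.

Let $s$ be good and let $u$ maximize $W$ on $N(s)$. Then $u$ also maximizes $W$ on $N'(s)$, because moving backward is no better than staying at $s$. The state $u$ is good too. Indeed, if $u\in\Omega$, each point behind $u$ in $\Omega$ either belongs to $N(s)$ or lies behind $s$ in $\Omega$.

From every start outside $\Omega$, this rule therefore produces an optimal $T'$-trajectory that is also a $T$-trajectory. It is optimal for $T$ because $N\subseteq N'$. Use these trajectories in both MDPs for starts outside $\Omega$, and any optimal policies for starts inside. This gives $D_{\rm TV}(d,d')\le\rho(\Omega)=(4\delta)^n$, and shows that $V=W$ outside $\Omega$.

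If $r$ is 1-Lipschitz, then $V$ is $(1-\gamma)^{-1}$-Lipschitz, since each $T(\cdot,a)$ is an isometry. Thus $\|M'V-MV\|_\infty\le\delta/(1-\gamma)$, and contraction gives $\|W-V\|_\infty\le\delta/(1-\gamma)^2$. Integrating over $\Omega$ finishes the proof. ∎

### A.4 Proof of Theorem 4.4

For $d\in\mathbb R^{\mathcal S}$, write $x_d=(d-(1-\gamma)\rho)/\gamma$. By the standard flow description [12], the state distributions form the polytope
$$D(N)=\Big\{d\ge0:\ x_d=\sum_sd(s)p_s\ \text{ for some probability vectors }p_s\text{ on }N(s)\Big\}.$$
All its points are strictly positive. Its support function is $(1-\gamma)\eta_T$, so interchangeability is equivalent to $D(N)=D(N')$.

Any function $V$ is the optimal value of the reward $r=V-\gamma MV$. This device is standard in inverse problems; compare [9]. The flow equation gives
$$\langle d,r\rangle=(1-\gamma)\langle\rho,V\rangle-\gamma\sum_sd(s)\big(MV(s)-\langle p_s,V\rangle\big).\tag{9}$$
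Hence the $r$-optimal face of $D(N)$ is $D(N_V)$, where $N_V(s)=\arg\max_{N(s)}V$.

The *blocks* of $N$ are the classes of the smallest equivalence relation that identifies any two states in a common $N(s)$. Let $\hat N(s)$ be the block containing $N(s)$, and let $P_B=\{s:\hat N(s)=B\}$. The next lemma does not assume communication.

**Lemma A.3.**

- *(a) A linear functional $\langle\cdot,r\rangle$ is constant on $D(N)$ if and only if $r=f-\gamma Mf$ for some $f$ that is constant on blocks. Its value is then $(1-\gamma)\langle\rho,f\rangle$.*
- *(b) If $D(N)=D(N')$, then $N$ and $N'$ have the same blocks.*
- *(c) In that case, define graphs on the blocks by $H(B)=\{\hat N(s):s\in B\}$, and likewise $H'$, with initial masses $\rho(B)$. Then $D(H)=D(H')$.*

*Proof.* Part (a) follows from (9). It shows that the affine hull of $D(N)$ is
$$\mathcal H=\{d:\ x_d(B)=d(P_B)\text{ for every block }B\}.$$

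For (b), we have $D(\hat N)=\{d\in\mathcal H:x_d\ge0\}$. For the nontrivial inclusion, take $p_s$ proportional to $x_d$ on $\hat N(s)$. Thus $D(N)$ determines $D(\hat N)$.

A set $Z$ satisfies $x_d(Z)>0$ for all $d\in D(\hat N)$ exactly when it contains some $\hat N(s)$. The minimal such sets are therefore the blocks of the form $\hat N(s)$. All remaining blocks are singletons.

For (c), $D(H)$ is the image of $\{d\in\mathcal H:d\ge0\}$ under summation over blocks. Indeed, if we regard $s\in B$ as an action at $B$ leading to $\hat N(s)$, the equations of $\mathcal H$ are the flow equations of $H$. ∎

**Sufficiency.** Assume conditions 1–3 and let $d\in D(N)$. We check the flow equation of $N'$ on each class $E$. Let $C$ and $C'$ be the classes preceding $E$ under $N$ and $N'$.

A constant reachable set on a class must be the whole next class. So if $C=C'$, then $N=N'$ on $C$ and the equation is unchanged. Otherwise $N'\equiv E$ on $C'$, and the equation requires only that $x_d\ge0$ on $E$ and $x_d(E)=d(C')$. The first holds because $d\in D(N)$. The second is (1) for $N'$, and it holds by condition 3. Thus $D(N)\subseteq D(N')$, and equality follows by symmetry.

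**Necessity.** Let $D(N)=D(N')$. Condition 3 is immediate once condition 1 is known. We prove conditions 1 and 2 by induction on $|\mathcal S|$.

By Lemma A.3, the blocks agree. If all are singletons, both graphs are single cycles, all classes are singletons, and we are done. Otherwise $H$ and $H'$ are smaller strongly connected graphs, to which the induction hypothesis applies.

**Step 1: comparing the predecessors of a block.** A labelling by $\mathbb Z/p\mathbb Z$ that increases by one along the edges of $N$ is constant on blocks. Such labellings correspond exactly to those of $H$. The classes of $N$ are therefore the preimages of the classes of $H$, and condition 1 follows.

Let $f$ be a function on blocks, also viewed as a function on states. Lemma A.3(a) gives another such function $f'$ with
$$f-\gamma Mf=f'-\gamma M'f'.\tag{10}$$
Minimizing over each block yields $f-\gamma M_Hf=f'-\gamma M_{H'}f'$, where $M_H$ and $M_{H'}$ are the maximization operators of the quotients. Call this function $\bar r$.

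By induction, $M_Hf-M_{H'}f$ is constant on classes. So the contraction $w\mapsto\bar r+\gamma M_{H'}w$ preserves the affine space of those $w$ for which $w-f$ is constant on classes. Its fixed point $f'$ lies in that space. By (10), the function
$$\gamma(Mf-M'f)=(f-f')-\gamma M'(f-f')$$
is then constant on classes.

Taking $f=1_B$, we see that $1_{P_B}-1_{P'_B}$ is constant on classes. Each of $P_B$ and $P'_B$ is a nonempty subset of one class. Every block $B$ is therefore of one of two types.

- *Type I:* $P_B=P'_B$.
- *Type II:* $P_B$ and $P'_B$ are distinct entire classes. In this case $B$ is itself a class.

**Step 2: splitting a block.** Fix a block $B$, a state $s_*\in P_B$ and a state $u_*\in B\setminus N(s_*)$. We will show that $B$ has Type I and that $u_*\notin N'(s_*)$.

Consider the equivalence relation generated only by those sets $N(s)$ that omit $u_*$. Let $Z$ be its equivalence class containing $N(s_*)$. Put $U=B\setminus Z$, which contains $u_*$, and let $V=1_U$.

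The blocks of $N_V$ are $U$, $Z$, and the blocks of $N$ other than $B$. To see this, note that $V$ is constant on each reachable set that omits $u_*$, so these sets are unchanged in $N_V$. Each set containing $u_*$ is replaced by its intersection with $U$. Since $B$ is one block of $N$, every equivalence class inside $U$ meets a set containing $u_*$. Hence $U$ remains one block.

Let $W$ be the optimal value of $V-\gamma MV$ under $N'$. The optimal faces agree, so $D(N_V)=D(N'_W)$, and these two graphs have the same blocks. Since $W$ is constant on the blocks of $N'_W$,
$$W=\beta1_U+f$$
for a scalar $\beta$ and a function $f$ that is constant on the blocks of $N$. Here $\beta\ne0$, since otherwise $N'_W=N'$ would have $B$ as a block.

Put
$$P=\{s:N(s)\cap U\neq\emptyset\}\subseteq P_B,\qquad P'=\{s:N'_W(s)\subseteq U\}\subseteq P'_B.$$
If $\beta>0$, then $P'=\{s:N'(s)\cap U\ne\emptyset\}$. Equating the two expressions for the reward gives
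$$(1-\beta)1_U-\gamma(1_P-\beta1_{P'})=f-\gamma M'f=\phi-\gamma M\phi.\tag{11}$$
Here $\phi$ is supplied by Lemma A.3(a), is constant on blocks, and satisfies $\langle\rho,\phi\rangle=\langle\rho,f\rangle$. Equality of the optimal returns gives $\langle\rho,f\rangle=(1-\beta)\rho(U)$.

Thus $g=(1-\beta)1_U-\phi$ has $\rho$-mean zero. By (11),
$$g(s)=\gamma g(u)\qquad\text{for }s\notin P_B\cup P'_B,\ u\in N(s),\tag{12}$$
$$g(s)=\gamma\big(1_P(s)-\beta1_{P'}(s)-\phi_B\big)\qquad\text{for }s\in P_B,\tag{13}$$
where $\phi_B$ is the value of $\phi$ on $B$.

**Step 3: excluding Type II.** Suppose $B$ has Type II, and let $E=\sigma(P'_B)\ne B$. Under $N'$, the class $P'_B$ leads to $B$, so the blocks inside $E$ have Type II. Hence $E$ is a single block, and $g=-\phi$ is constant on it.

Each state of $P_B$ is the end of an $N$-path from $E$ that visits no class twice. All these paths have the same length, and they avoid $P'_B$. By (12), $g$ is constant on $P_B$. By (13), so is $1_P$, since $P'$ is disjoint from $P_B$. This is impossible, because $P$ is nonempty and omits $s_*$.

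**Step 4: showing that $\beta=1$.** Now $P_B=P'_B$. Apply (12) along a shortest path from $B$ to any state $s$. It gives
$$g(s)=\gamma^{-\ell}g(u)\qquad\text{for some }u\in B,\ \ell\ge0.\tag{14}$$

Suppose $\beta\ne1$, and put
$$\alpha=\frac1{1-\beta},\qquad G=\alpha g,\qquad y=\alpha\phi_B,\qquad w=\alpha1_P+(1-\alpha)1_{P'}.$$
Then $G=1-y$ on $U$, $G=-y$ on $Z$, and $G=\gamma(w-y)$ on $P_B$. Since $G$ has mean zero and is not identically zero, (14) forces $0<y<1$. It also shows that every value of $G$ is at least $1-y$ or at most $-y$. Consequently, on $P_B$,
$$G>0\ \Rightarrow\ w>1,\qquad G<0\ \Rightarrow\ w<0.$$
As $w$ takes values in $\{0,1,\alpha,1-\alpha\}$, we get $\alpha\notin[0,1]$, and hence $\beta>0$.

If $\alpha>1$, then $w\ge1$ on $P$. A state of $P_B$ with $G<0$ is therefore outside $P$, so all its successors lie in $Z$, where $G<0$. Together with (12), this shows that no edge of $N$ leaves the nonempty proper set $\{G<0\}$. This contradicts communication.

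If $\alpha<0$, then $w\ge1$ on $P'$. By (11), equations (12)–(14) and their consequences also hold with $N'$ and $f$ in place of $N$ and $\phi$, with the same $w$. The same argument then contradicts the communication of $N'$.

So $\beta=1$, and $g$ is constant on $B$. By (14) and the zero mean, $g=0$ and $\phi_B=0$. Then (13) gives $P=P'$. Since $s_*\notin P$, we conclude that $u_*\notin N'(s_*)$.

**Conclusion.** By Steps 2–4 and symmetry, $N=N'$ on $P_B$ for every block of Type I. For every block of Type II, $N\equiv B$ on $P_B$ and $N'\equiv B$ on $P'_B$.

If a class has the same successor class in both graphs, all blocks of that successor have Type I. Otherwise both successor classes are blocks of Type II. This proves condition 2. In the aperiodic case there is one class and a constant reachable set must be $\mathcal S$, so $N=N'$. ∎

### A.5 Proofs for Section 5

In both proofs, as in A.4, interchangeability is equality of the polytopes of state distributions.

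*Proof of Proposition 5.1.* We use the classical fact that sampling a Markov chain at geometric times preserves its stationary distribution. Fix $\epsilon\in(0,1)$. For each deterministic stationary policy $\pi$ of $T$, with transition matrix $P_\pi$, put
$$R_\pi=\gamma P_\pi+(1-\gamma)\mathbf 1\rho^\top.$$
The actions of $T'$ are these policies. Action $\pi$ has transition matrix
$$P'_\pi=(1-\epsilon)\sum_{j\ge0}\epsilon^jR_\pi^jP_\pi.$$
The term $j=1$ shows that every transition is possible under some action. Also,
$$R'_\pi:=\gamma P'_\pi+(1-\gamma)\mathbf 1\rho^\top=(1-\epsilon)(I-\epsilon R_\pi)^{-1}R_\pi.$$

The state distribution of $\pi$ under $T$ is stationary for $R_\pi$, and hence for $R'_\pi$. It is therefore attained under $T'$ by always playing $\pi$. By convexity, the polytope of $T$ is contained in that of $T'$.

Conversely, let $V$ be the optimal value of $r$ under $T$. Put
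$$J=(1-\gamma)\eta_T(r),\qquad u=V-r+J,\qquad F=V-\epsilon u.$$
The Bellman equation gives $R_\pi V\le u$, so $R_\pi F\le(I-\epsilon R_\pi)u$. Since $(I-\epsilon R_\pi)^{-1}$ is nonnegative, $R'_\pi F\le(1-\epsilon)u$. Thus
$$r-J\le F-R'_\pi F$$
for every action $\pi$. Average this over any discounted state-action distribution of $T'$. The right side vanishes by the flow equation, so $\eta_{T'}(r)\le\eta_T(r)$ for all $r$. The polytopes are equal. ∎

*Proof of Theorem 5.2.* If the polytopes differ, some deterministic stationary policy of one MDP has a state distribution outside the other polytope. Linear programming verifies this, so the problem is in coNP.

Take a 3-SAT formula with $n$ variables and $m\ge1$ clauses. The states are $v_1,\dots,v_n$, the literals $x_i,\bar x_i$, states $c_1,\dots,c_{m+1}$, a state $q_{j,\ell}$ for each literal $\ell$ of clause $j$, and a state $z$. Write $v_{n+1}=c_1$, start at $v_1$, and set
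$$N(v_i)=\{x_i,\bar x_i,z\},\qquad N(x_i)=N(\bar x_i)=\{v_{i+1}\}\qquad(i\le n),$$
$$N(c_j)=\{q_{j,\ell}:\ell\text{ in clause }j\},\qquad N(q_{j,\ell})=\{c_{j+1},\bar\ell\}\qquad(j\le m),$$
$$N(c_{m+1})=\{v_1,c_2,\dots,c_{m+1}\},\qquad N(z)=\{v_1\}.$$
Obtain $N'$ by adding the edge $c_{m+1}\to z$. Both graphs are strongly connected and have a loop at $c_{m+1}$, so they are aperiodic.

The polytopes differ exactly when the open set $\{r:\eta_{T'}(r)>\eta_T(r)\}$ is nonempty. The map $W\mapsto W-\gamma M'W$ is a homeomorphism, so it suffices to consider rewards whose optimal value $W$ under $T'$ is injective. For such a reward, the unique optimal trajectory always moves to the successor with the largest $W$. Thus the polytopes differ if and only if this greedy walk uses the new edge for some injective $W$.

Suppose it does. A greedy walk cycles as soon as it repeats a state. So before reaching $c_{m+1}$ it uses no edge $v_i\to z$ or $q_{j,\ell}\to\bar\ell$. It therefore selects one literal per variable, and each selected literal has value above $W(z)$. At the state $q_{j,\ell}$ that it visits for clause $j$, we have
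$$W(\bar\ell)<W(c_{j+1})<W(z),$$
where the second inequality comes from the choice at $c_{m+1}$. So $\bar\ell$ was not selected and $\ell$ was. The selected literals satisfy the formula.

Conversely, given a satisfying assignment, rank the true literals above $z$. Rank $z$ above $v_1$ and all the $c_j$, and rank these above the false literals. Within each clause, rank highest a state $q_{j,\ell}$ with $\ell$ true. The greedy walk then uses the new edge.

Hence the MDPs are interchangeable exactly when the formula is unsatisfiable. ∎
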